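# On the Gap Closed by Generalized Surrogate Duality in Random Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-surrogate dual of a program with $m$ constraints is the best bound obtainable by replacing them with $K$ nonnegative aggregations. It is exact for $K=m$. We determine its strength for smaller $K$ on random binary programs with a fixed number $m$ of binding constraints and $n\to\infty$ variables. The best $K$ aggregations close a fraction $(K/m)^2$ of the integrality gap. One relaxation read off from the LP dual attains this fraction, and any fixed number of rounds of all cuts derivable from $K$ aggregated rows does no better. The smallest branch-and-bound tree with $K$-surrogate bounds has $n^{m-K+o(1)}$ leaves, so each aggregation is worth a factor $n$ in tree size. The main tool is a rounding theorem that holds for all multipliers and all fractional points of sufficient entropy simultaneously.

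## 1 Introduction

We study binary programs of the form
$$z_{IP}:=\max\{c^\top x \mid Ax\le b,\ x\in\{0,1\}^n\},\tag{1}$$
where $A$ has columns $a_1,\dots,a_n\in\mathbb R^m$. Let $P:=\{x\in[0,1]^n\mid Ax\le b\}$, and let $z_{LP}$ be the maximum of $c^\top x$ over $P$. An upper bound $z$ *closes the fraction* $(z_{LP}-z)/(z_{LP}-z_{IP})$ of the gap.

**Definition 1 ($K$-surrogate dual).** For $\Lambda\in\mathbb R_+^{K\times m}$, let
$$z(\Lambda):=\max\{c^\top x\mid \Lambda Ax\le\Lambda b,\ x\in\{0,1\}^n\}.$$
The *$K$-surrogate dual* is $z^K:=\min_\Lambda z(\Lambda)$.

We have $z_{LP}\ge z^1\ge\dots\ge z^m=z_{IP}$. Müller, Muñoz, Gasse, Gleixner, Lodi and Serrano [17] gave the first algorithm for this dual, in the wider setting of mixed-integer nonlinear programming. On MINLPLib it closed on average 18.4%, 21.4% and 23.4% of the root gap for $K=1,2,3$, and much less on instances with many constraints. This suggests a question: *on a typical instance, how does the closed fraction depend on $K$ and $m$?*

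Our answer also covers a stronger relaxation, which uses all aggregations at once and can be iterated. It is the binary version of a closure of Bodur et al. [1].

**Definition 2 ($K$-aggregation closure).** For a compact convex set $P'\subseteq[0,1]^n$, let $\mathcal A_K(P')$ be the intersection of the sets
$$\operatorname{conv}\{x\in\{0,1\}^n\mid \varphi_1(x)\ge0,\dots,\varphi_K(x)\ge0\}$$
over all affine functions $\varphi_1,\dots,\varphi_K$ that are nonnegative on $P'$. Let $z^{K,t}$ be the maximum of $c^\top x$ over the $t$-th iterate $\mathcal A_K^t(P)$.

The operator $\mathcal A_K$ is monotone, keeps all binary points, and satisfies $\mathcal A_K(P')\subseteq P'$. For every $t\ge1$ we have $z_{IP}\le z^{K,t}\le z^K$.

**Definition 3 (Random model).** The columns $(c_j,a_j)$ are independent with a common bounded density $f$ of bounded support, and $b=n\beta$. We assume that some $y^*\in\mathbb R^m$ with positive entries satisfies
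$$\beta=\mathbb E\big[a_1\,\mathbf 1[c_1>y^{*\top}a_1]\big],$$
that $f$ is continuous at $(y^{*\top}a,a)$ for almost every $a$, and that
$$\rho:=2\int f(y^{*\top}a,a)\,da>0.$$
We put
$$\gamma:=\frac{3\ln^2n}{\pi^2\rho\, n}.$$

Here $y^*$ is the limiting LP dual solution, and its positivity means that all $m$ constraints bind. Throughout, $f$, $\beta$, $t\geq 1$ and $1\le K\le m$ are fixed while $n\to\infty$.

**Example 1.** Let all entries of $c$ and $A$ be independent and uniform on $[0,1]$, and let $b_i=n/4$. This is the random multidimensional knapsack problem of Dyer and Frieze [8]. Definition 3 holds with $y_i^*=3/(3m+1)$ and $\rho=2$. For $m=5$, our results show that one to five aggregations close, in the limit, 4%, 16%, 36%, 64% and 100% of the gap.

**Contribution.** First, we prove that, in probability,
$$\frac{z_{LP}-z^K}{z_{LP}-z_{IP}}\longrightarrow\Big(\frac Km\Big)^2 .$$
To attain this limit it suffices to split the rows into $K$ groups and weight them by the LP duals.

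Second, $z^{K,t}$ closes the same fraction for every fixed $t$. Thus the first round of $K$-row cuts closes a constant fraction of the gap, and any fixed number of further rounds adds nothing in the limit (Theorem 2).

Third, we find the rate at which aggregations trade against branching. For $K\le\theta\le m$, the smallest tree with $K$-surrogate bounds that closes the fraction $(\theta/m)^2$ has $n^{\theta-K+o(1)}$ leaves (Theorem 3).

The case $K=m$ concerns the integrality gap itself. We prove it along with the others because it is the denominator, but our subject is $K<m$. The difficulty there is that multipliers, cuts and nodes are chosen after the data are seen. We handle this with a rounding theorem that is uniform over all these choices (Theorem 1).

**Structure.** Section 2 reviews earlier work. Section 3 describes the program near its LP optimum and analyzes one explicit aggregation. Section 4 proves the rounding theorem. Section 5 determines the gap closed at the root, Section 6 treats the tree search, and Section 7 concludes.

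## 2 Background

Surrogate constraints are due to Glover [10]. Greenberg and Pierskalla [13] proposed aggregating disjoint groups of constraints, and Glover [11] allowed the groups to overlap. Karwan and Rardin [14] showed that the resulting dual function is not quasi-concave and can have false optima. Müller et al. [17] nevertheless optimized it with a convergent Benders-type method, and asked how a branch-and-bound method built on it would perform. Dokka, Letchford and Mansoor [7] studied the complexity of the case $K=1$.

The quantitative results on strength that we know of concern the worst case. Crama and Mazzola [5] bounded the improvement of the surrogate dual over the LP for multidimensional knapsack problems. Bodur et al. [1] compared aggregation closures of packing and covering programs, and showed that several simultaneous aggregations can be far stronger than one.

For random knapsack problems with one constraint, Lueker [15] and Goldberg and Marchetti-Spaccamela [12] showed that the integrality gap has order $\ln^2n/n$. Dyer and Frieze [8] extended the upper bound to fixed $m$. Borst, Dadush, Huiberts and Tiwari [2] and Borst, Dadush and Mikulincer [3] obtained $\operatorname{poly}(m)\ln^2n/n$ for other distributions. Dey, Dubey and Molinaro [6] deduced from such bounds that LP-based branch and bound has polynomial size for fixed $m$. These results leave constants and exponents undetermined, so they do not tell whether $K<m$ aggregations close none, part or all of the gap.

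Several ingredients below are borrowed. Conditioning on the LP solution and flipping variables of small reduced cost is the method of [8, 15]. Counting cheap flips and charging tree nodes to them follows [12, 6, 2], and the count itself is the classical computation for partitions into distinct parts. Tracking the growth of a random sumset goes back to Erdős and Rényi [9] and, for real subset sums, to Lueker [16]. Bounding cutting-plane rank through nested polytopes is the approach of Chvátal, Cook and Hartmann [4].

The closest relative of Theorem 1 is the linear discrepancy theorem in [3], which reaches all targets near a mean vector with exponentially small error. We need more than it provides: the exact exponent, the gain from preserving only $K$ directions, and a rounding that is unbiased.

## 3 Surrogate relaxations near the LP optimum

We write $|\cdot|$ for the Euclidean norm and $C$ for constants independent of $n$. "With high probability" (w.h.p.) means with probability tending to one. The entropy of $q\in[0,1]^N$ is
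$$H(q):=-\sum_j\big(q_j\ln q_j+(1-q_j)\ln(1-q_j)\big).$$

Call a random vector *regular* if its norm and its density are bounded by a constant $\kappa$. The columns $a_j$ are regular. Orthogonal projections and signed sums of boundedly many independent regular vectors are regular, with a larger $\kappa$. For a regular $d$, a vector $\omega\neq0$ and $0<\zeta\le1$,
$$\Pr\big[1-\cos(\omega^\top d)\le\zeta\min\{1,|\omega|^2\}\big]\le C\sqrt\zeta. \tag{2}$$
Indeed, the event confines the regular variable $\omega^\top d/|\omega|$ to $O(1+|\omega|)$ intervals of length $O(\sqrt\zeta/(1+|\omega|))$.

### 3.1 Conditioning on the LP solution

**Lemma 1.** *W.h.p. the LP has an optimal dual solution $y>0$ for which $B:=\{j\mid c_j=y^\top a_j\}$ has exactly $m$ elements. Moreover, $\sqrt n\,|y-y^*|$ is bounded in probability.*

*Proof.* The dual minimizes $\phi(y)=b^\top y+\sum_j(c_j-y^\top a_j)^+$ over $y\ge0$. Almost surely no $y$ satisfies $m+1$ of the equations $c_j=y^\top a_j$. So every subgradient of $\phi$ at $y$ is within $O(1)$ of $b-\sum_ja_j\mathbf 1[c_j>y^\top a_j]$.

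Over a uniformly bounded VC-subgraph class, the largest deviation of a sum of $n$ i.i.d. terms from its mean has expectation $O(\sqrt n)$ [18, Theorems 2.6.7 and 2.14.1]. Hence, uniformly in $y$, the subgradients equal $ng(y)$ up to an error of order $\sqrt n$ in probability, where $g(y):=\beta-\mathbb E[a_1\mathbf 1[c_1>y^\top a_1]]$.

The density $f$ is bounded away from zero near some point of the hyperplane $c=y^{*\top}a$. For small $h=y-y^*$ this gives
$$g(y)^\top h=\mathbb E\big[\,|h^\top a_1|\ \mathbf 1[c_1\text{ lies between }y^{*\top}a_1\text{ and }y^\top a_1]\,\big]\ge|h|^2/C .$$
Thus, for a large constant $C_0$ and with probability close to one, $\phi$ is radially increasing on the sphere $|h|=C_0/\sqrt n$. By convexity, its minimizers form a polytope inside that sphere. Let $y$ be the lexicographically first vertex of this polytope. A vertex satisfies at least $m$ of the equations $c_j=y^\top a_j$. ∎

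Put $r_j:=|c_j-y^\top a_j|$. If $c_j>y^\top a_j$, replace $x_j$ by $1-x_j$ and put $v_j:=-a_j$. Otherwise put $v_j:=a_j$. This substitution changes none of our bounds, and $x$ denotes the new variables from now on. With $V:=(v_1,\dots,v_n)$, the slack vector and the *loss*, meaning $z_{LP}$ minus the objective value, are
$$s(x)=s^0-Vx,\qquad \Delta(x)=r^\top x+y^\top s(x), \tag{3}$$
where $s^0:=b-\sum_ja_j\mathbf 1[c_j>y^\top a_j]$. By complementary slackness, $s^0$ is a combination of the $a_j$, $j\in B$, with coefficients in $[0,1]$. Hence $|s^0|\le m\kappa$.

Fix $\bar r>0$ with $\Pr[c_1-y^{*\top}a_1>2\bar r]>0$. The *local data* consist of $y$, $s^0$ and the collection of pairs $(r_j,v_j)$ with $r_j\le\bar r$. We compare them with a *reference model* in which

- $y$ and the $m$ basic vectors $v_j$ are deterministic, with $|y-y^*|\le n^{-1/3}$, $|v_j|\le\kappa$ and $r_j=0$;
- the other $n-m$ columns are drawn independently from $f$ and define $(r_j,v_j)$ as above;
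- $s^0$ is independent of them and uniform on the ball of radius $m\kappa$.

**Lemma 2.** *If a property of the local data holds w.h.p. in the reference model, uniformly in the deterministic choices, then it holds w.h.p. for (1).*

*Proof.* By Lemma 1 it suffices, for each fixed $C_0$, to bound the probability that the property fails and $|y-y^*|\le C_0/\sqrt n$. We sum over the at most $n^m$ candidates for $B$. A candidate determines $y$ through its own $m$ columns. The condition $|y-y^*|\le C_0/\sqrt n$ forces $|c_j-y^{*\top}a_j|=O(n^{-1/2})$ for all $j\in B$, which has probability $O(n^{-m/2})$.

Condition on these $m$ columns. The others remain independent with density $f$. Condition further on the set $D:=\{j\mid c_j-y^\top a_j>\bar r\}$ and on all columns outside $D$. This fixes all local data except $s^0$. The vectors $a_j$, $j\in D$, are now i.i.d. and regular, and $|D|=\Omega(n)$ except with probability $e^{-\Omega(n)}$.

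Let $\chi$ be their characteristic function. Applying (2) to the difference of two of them gives $|\chi(\omega)|^2\le1-\min\{1,|\omega|^2\}/C$. Plancherel's identity gives $\int|\chi|^2\le C$. So the conditional density of $s^0$ is at most $\int|\chi|^{|D|}=O(n^{-m/2})$.

Only values $|s^0|\le m\kappa$ can occur for the true basis. If $\epsilon_n\to0$ bounds the failure probability in the reference model, the total is therefore at most
$$n^m\cdot O(n^{-m/2})\cdot\big(O(n^{-m/2})\,\epsilon_n+e^{-\Omega(n)}\big)=o(1).\qquad∎$$

In the reference model, a nonbasic $r_j$ has the bounded density
$$\rho_y(u)=\int\big(f(y^\top a-u,a)+f(y^\top a+u,a)\big)\,da .$$
By dominated convergence, $\rho_y(u)\to\rho$ as $(y,u)\to(y^*,0)$. Given $r_j=u$, the vector $v_j$ has density $\big(f(y^\top v-u,v)+f(-y^\top v+u,-v)\big)/\rho_y(u)$, whose limit is symmetric. Consequently:

$(*)$ *Given $r$, the nonbasic $v_j$ with $r_j=O(\ln n/n)$ are independent and regular, and their means are $o(1)$.*

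### 3.2 Counting cheap points

Put $\hat r_j:=\rho nr_j/\ln n$.

**Lemma 3.** *Let $\theta>\delta>0$. There is a constant $L$ such that, for every $\eta>0$, the following hold w.h.p.*

*(a) At most $n^{\theta+\delta}$ binary points satisfy $r^\top x\le\theta^2\gamma$.*

*(b) The set $J:=\{j\notin B\mid\hat r_j\le L/2\}$ has at most $L\ln n$ elements. There is a set $\mathcal T$ of at least $n^{\theta-\delta}$ binary points, supported on $J$, that satisfy $r^\top x\le\theta^2\gamma$ and $|s(x)|\le\eta\ln n$.*

*(c) For all $u\ge\gamma$, at most $Cnu$ indices satisfy $r_j\le u$.*

*Proof.* Part (c) is trivial for $u>\bar r$, and everything else concerns local data. So we may work in the reference model. There (c) follows from Chernoff's bound at the values $u=2^i\gamma$.

Let $\psi$ be bounded, piecewise continuous and exponentially decaying. Then $\sum_j\psi(\hat r_j)/\ln n$ converges in probability to $\int_0^\infty\psi$, since its mean converges to this integral and its variance is $O(1/\ln n)$. For $\mu:=\pi^2/(6\theta)$ and $p_\theta(u):=1/(1+e^{\mu u})$ we have
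$$\int_0^\infty\ln(1+e^{-\mu u})\,du=\frac\theta2,\qquad\int_0^\infty u\,p_\theta(u)\,du=\frac{3\theta^2}{\pi^2},\qquad\int_0^\infty H(p_\theta(u))\,du=\theta .$$
The inequality $r^\top x\le\theta^2\gamma$ is equivalent to $\mu\,\hat r^\top x\le(\theta/2)\ln n$. It therefore has at most $n^{\theta/2}\prod_j(1+e^{-\mu\hat r_j})=n^{\theta+o(1)}$ binary solutions, which proves (a).

For (b), let $\theta':=\theta-\delta/2$ and choose $L$ with $\int_0^{L/2}H(p_{\theta'})>\theta-\delta$. Then $|J|=(L/2+o(1))\ln n$. Let $X$ be supported on $J$, with independent Bernoulli coordinates of means $p_{\theta'}(\hat r_j)$.

Given $r$, both $\hat r^\top X$ and the log-probability of the outcome $X$ have variance $O(\ln n)$. By $(*)$, $\mathbb E[\,|VX|^2\mid r\,]=o(\ln^2n)$. Chebyshev's and Markov's inequalities now show that, w.h.p. over the data, the following hold together with probability at least $1/2$ over $X$: $r^\top X\le\theta^2\gamma$, $|s(X)|\le\eta\ln n$, and the outcome $X$ has probability at most $n^{\delta-\theta}/2$. There are at least $n^{\theta-\delta}$ such outcomes. ∎

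### 3.3 Aggregating with the LP duals

Fix a partition of the rows into $K$ nonempty groups. Let $\Lambda^*_{ki}:=y_i$ if row $i$ is in group $k$, and $\Lambda^*_{ki}:=0$ otherwise. Define
$$Z(\theta):=\{x\in\{0,1\}^n\mid\Lambda^*s(x)\ge0,\ \Delta(x)\le\theta^2\gamma\},\qquad \bar s(x):=\min\{1,\max\{|s(x)|,1/n\}\}.$$

**Lemma 4.** *Let $\theta,\delta>0$. If $\theta<K$, then $Z(\theta)$ is empty w.h.p. If $K<m$, then w.h.p.*
$$\sum_{x\in Z(\theta)}1/\bar s(x)\le n^{\theta-K+\delta}.$$

*Proof.* The rows of $\Lambda^*$ sum to $y$. By (3), every $x\in Z(\theta)$ therefore satisfies $r^\top x\le\theta^2\gamma$ and $\Lambda^*s(x)\in[0,\theta^2\gamma]^K$. In particular, $Z(\theta)$ depends only on the local data.

In the reference model, condition on everything except $s^0$. By Lemma 3(a) there are at most $n^{\theta+o(1)}$ candidates $x$. The rows of $\Lambda^*$ are orthogonal, with norms bounded away from zero. So each candidate lies in $Z(\theta)$ with probability at most $C\gamma^K=n^{-K+o(1)}$, which proves the first claim.

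The probability that also $|s(x)|\le u$ is at most $C\gamma^Ku^{m-K}$. For $K<m$, summing over dyadic $u\in[1/n,1]$ bounds the expected contribution of a candidate by $C\gamma^K\ln n$. Markov's inequality gives the second claim. ∎

## 4 Rounding for all aggregations at once

In this section $v_1,\dots,v_N\in\mathbb R^m$ are arbitrary independent regular vectors, $V$ is the matrix they form, and $N\le L\ln n$. A *$K$-projection* is a $K\times m$ matrix $\Pi$ with orthonormal rows. All probability bounds depend on the distributions only through $\kappa$.

We use two consequences of the uniform continuity of binary entropy.

- **(E1)** There is $\alpha=\alpha(L)>0$ such that every $q\in[0,1]^N$ with $H(q)\ge\ln n$ has at least $\frac12\ln n$ coordinates in $[\alpha,1-\alpha]$. Any $\alpha<1/2$ with $L\,H(\alpha)\le1/2$ will do.
- **(E2)** For every $\delta>0$ there is $\varepsilon>0$ such that $\|q-q'\|_1\le\varepsilon\ln n$ implies $|H(q)-H(q')|\le\delta\ln n$. Indeed, at most $\sqrt\varepsilon\ln n$ coordinates differ by more than $\sqrt\varepsilon$.

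### 4.1 Random sumsets fill a ball

We will take a union bound over polynomially many sumsets, where the degree of the polynomial is very large. Call a probability *negligible* if it tends to zero faster than every power of $n$.

**Lemma 5.** *Fix $\delta,R>0$ and $Q\ge2$. Let $Y_1,\dots,Y_M$, with $M\le L\ln n$, be independent random lists of points in $\mathbb R^K$. Suppose that their lengths $Q_i\le Q$ are deterministic, that $\prod_iQ_i\ge n^{K+\delta}$, and that any two entries of the same list differ by a regular vector. Then, except with negligible probability, there is a ball of radius $R$ all of whose points are within $1/(4n)$ of $Y_1+\dots+Y_M$.*

*Proof.* Translate each list so that its first entry is $0$, and discard lists of length one. Put
$$\ell:=\Big\lfloor\frac{\delta\ln n}{6\ln Q}\Big\rfloor,\qquad\xi:=\frac1{\ln\ln n}.$$
At least $6\ell$ lists remain. Reserve two groups of $\ell$ lists each, and write $d_i$ for the second entry of a reserved list. We will use the following observation twice. If each of at most $M$ successive steps is bad with conditional probability $o(1)$, then the probability of at least $\ell/2$ bad steps is at most $2^M o(1)^{\ell/2}$, which is negligible.

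*Step 1: gaining volume.* Let $S$ be the ball of radius $1/(8n)$ around $0$. For each unreserved list in turn, replace $S$ by $S+Y_i$. The volume never decreases. Call the step bad if
$$\operatorname{vol}(S)\le\xi^2\quad\text{and}\quad\operatorname{vol}(S+Y_i)<(1-\xi)Q_i\operatorname{vol}(S).$$
A regular $d$ satisfies $\mathbb E\operatorname{vol}(S\cap(S+d))\le\kappa\operatorname{vol}(S)^2$. By inclusion–exclusion and Markov's inequality, a step is bad with conditional probability $O(\xi)$.

Suppose that fewer than $\ell/2$ steps are bad. If the volume never exceeded $\xi^2$, its final value would be at least
$$C^{-1}n^{-K}\cdot n^{K+\delta}\,Q^{-3\ell}(1-\xi)^M\ge n^{\delta/2-o(1)},$$
a contradiction. So we may assume that $\operatorname{vol}(S)\ge\xi^2$.

*Step 2: making $S$ almost invariant under translations.* Let $\sigma_S$ be the probability measure with density proportional to $|\widehat{\mathbf 1_S}|^2$, and put $e(S):=\int\min\{1,|\omega|^2\}\,d\sigma_S$. By Plancherel's identity,
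$$\operatorname{vol}((S+d)\setminus S)=\operatorname{vol}(S)\int\big(1-\cos(\omega^\top d)\big)\,d\sigma_S(\omega). \tag{4}$$
While $e(S)>\xi$, take the next $d_i$ from the first reserved group and replace $S$ by $S\cup(S+d_i)$.

Call this step good if $1-\cos(\omega^\top d_i)>2\xi\min\{1,|\omega|^2\}$ on a set of $\omega$ that carries at least half of the integral $e(S)$, and bad otherwise. By (2), Fubini's theorem and Markov's inequality, a step is bad with conditional probability $O(\sqrt\xi)$. By (4), a good step multiplies the volume by at least $1+\xi^2$. Since $S$ stays in a ball of radius $O(\ln n)$, there are only $O(\xi^{-2}\ln\ln n)=o(\ell)$ good steps. Hence, except with negligible probability, we reach $e(S)\le\xi$ before the group is exhausted.

*Step 3: filling the holes.* Now (4) is at most $C\xi\operatorname{vol}(S)$ for all $|d|\le R+\kappa$. Integrating over these $d$ and exchanging the order of integration, we find $z_0\in S$ such that $S$ covers the ball of radius $R+\kappa$ around $z_0$, except for a set of volume $O(\xi)$.

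Take a $1/(8n)$-net of size $O(n^K)$ in the ball of radius $R$ around $z_0$. For a net point $z$ and the vectors $d_i$ of the second reserved group, the events $z-d_i\notin S$ are independent and have probability $O(\xi)$. The probability that all $\ell$ of them occur, for some net point, is negligible. Otherwise every net point lies in some $S+d_i$, and is therefore within $1/(8n)$ of the sumset. ∎

The next lemma lets us move this ball onto a target.

**Lemma 6.** *For every $\sigma>0$ there is $\nu>0$ such that w.h.p. the following holds. For every index set $I$ with $|I|\ge\sigma\ln n$ and every $g\in\mathbb R^m$, some $h$ supported on $I$ satisfies $Vh=g$ and $\|h\|_\infty\le|g|/(\nu\ln n)$.*

*Proof.* Fix a unit vector $w$. The probability that $|w^\top v_j|\le2\tau$ for at least $\frac\sigma2\ln n$ indices is at most $2^N(C\tau)^{(\sigma/2)\ln n}$. This is at most $1/n$ for a small constant $\tau$. A union bound over a $(\tau/\kappa)$-net of the sphere shows that w.h.p. $\sum_{j\in I}|w^\top v_j|\ge\frac{\sigma\tau}2\ln n$ for all unit vectors $w$ and all such $I$. The left side is the support function of $\{\sum_{j\in I}h_jv_j\mid\|h\|_\infty\le1\}$, so $\nu:=\sigma\tau/2$ works. ∎

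### 4.2 Hitting a target

**Proposition 1.** *Fix $\delta,\varepsilon>0$. W.h.p. the following holds for all $q\in[0,1]^N$ with $H(q)\ge(K+\delta)\ln n$, all $K$-projections $\Pi$, all $z$ with $|z-\Pi Vq|\le1$, and all $u_0,\dots,u_K\in[-1,1]^N$. There is an $x\in\{0,1\}^N$ that agrees with $q$ on the integral coordinates of $q$ and satisfies*
$$|\Pi Vx-z|\le\frac1{2n},\qquad|u_k^\top(x-q)|\le\varepsilon\ln n\quad(k=0,\dots,K).$$

*Proof.* Let $\sigma:=\min\{\delta,\varepsilon,1\}/4$. Take $\nu$ from Lemma 6 and $\alpha$ from (E1), and put $\eta:=\min\{\delta/4,\varepsilon,\alpha\nu\}/(4L)$. Split the indices into $M=\lceil N/D\rceil$ blocks of size at most $D$, where $D$ is a large constant depending only on $\eta$, $\kappa$ and $K$. For large $n$ we have $DM\le2L\ln n$.

*The good event.* Consider all ways of choosing, for each block $i$, a set $O_i$ of binary vectors supported on that block, such that $\prod_i|O_i|\ge n^{K+\delta/2}$. There are at most $2^{2^DM}=n^{O(1)}$ choices. The $K$-projections have an $n^{-2}$-net of size $n^{O(1)}$. For each choice and each $\Pi$ in the net, apply Lemma 5 to the lists $\Pi VO_i$, with $R=m\kappa$.

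Passing from the net to an arbitrary $\Pi$ moves each sum by $O(n^{-2}\ln n)$. So w.h.p., for all choices and all $\Pi$, some ball of radius $m\kappa$ lies within $1/(2n)$ of $\Pi V(O_1+\dots+O_M)$. Assume this and the conclusion of Lemma 6. The rest of the proof is deterministic, so the sets $O_i$ may depend on $V$.

*Choosing the sets.* Let $q,\Pi,z,u_0,\dots,u_K$ be given. By (E1), there is a set $I$ of $\lceil\sigma\ln n\rceil$ indices with $q_j\in[\alpha,1-\alpha]$. Write $q=q^I+q'$, where $q^I$ is supported on $I$ and $q'$ vanishes on $I$. Then $H(q')\ge(K+3\delta/4)\ln n$.

Let $q^{(i)}$ be the part of $q'$ on block $i$, and let $X$ have independent Bernoulli coordinates with mean $q^{(i)}$. Let $O_i$ be the set of possible outcomes for which $|V(X-q^{(i)})|$ and all $|u_k^\top(X-q^{(i)})|$ are at most $\eta D$. These quantities have second moment $O(D)$. The log-probability of the outcome has mean $-H(q^{(i)})$ and variance $O(D)$. By Chebyshev's inequality, for large $D$ the outcomes in $O_i$ of probability at most $\exp(-H(q^{(i)})+\eta D)$ have total probability at least $1/2$. Hence
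$$|O_i|\ge\exp\big(H(q^{(i)})-2\eta D\big),\qquad\prod_i|O_i|\ge n^{K+\delta/2}.$$
Let $z_0$ be the center of the corresponding ball. By the definition of the $O_i$, we have $|z_0-\Pi Vq'|\le1+2\eta L\ln n$.

*Moving the ball.* The vector $g:=\Pi^\top(z-z_0-\Pi Vq^I)$ has norm at most $2+2\eta L\ln n\le\alpha\nu\ln n$. By Lemma 6, the polytope
$$\{\tilde x\in[0,1]^I\mid\Pi V\tilde x=z-z_0\}$$
is nonempty. A vertex has at most $K$ fractional coordinates. Rounding them gives a binary $x^I$ with $|z-\Pi Vx^I-z_0|\le m\kappa$.

Thus some $x'\in O_1+\dots+O_M$ satisfies $|\Pi V(x^I+x')-z|\le1/(2n)$. The point $x:=x^I+x'$ is binary and keeps the integral coordinates of $q$. Finally, $|u_k^\top(x-q)|\le|I|+2\eta L\ln n\le\varepsilon\ln n$. ∎

### 4.3 Unbiased rounding

A duality argument turns one rounded point into a distribution with mean exactly $q$.

**Theorem 1.** *Fix $\delta,\varepsilon>0$. W.h.p. the following holds for all $q\in[0,1]^N$ with $H(q)\ge(K+\delta)\ln n$, all $K$-projections $\Pi$, and all $u_1,\dots,u_K\in[-1,1]^N$. The point $q$ is a convex combination of points $x\in\{0,1\}^N$ satisfying*
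$$|\Pi V(x-q)|\le\frac1n,\qquad|u_k^\top(x-q)|\le\varepsilon\ln n\quad(k=1,\dots,K). \tag{5}$$

*Proof.* By (E2), choose $\varepsilon'\le\varepsilon/2$ so small that moving by $R:=\varepsilon'\ln n$ in $\ell_1$ changes the entropy by at most $\frac\delta2\ln n$. Assume the conclusion of Proposition 1 for $\delta/2$ and $\varepsilon'$. It suffices to find, for each $w\in\mathbb R^N$, a binary $x$ that satisfies (5) and $w^\top x\ge w^\top q$.

Let $p$ be an optimal solution of
$$\max\{w^\top p\mid p\in[0,1]^N,\ \Pi Vp=\Pi Vq,\ \|p-q\|_1\le R\}.$$
By linear programming duality there are multipliers $\mu\in\mathbb R^K$ and $\tau\ge0$ with the following properties. For $w':=w-V^\top\Pi^\top\mu$, the point $p$ maximizes $w'^\top p-\tau\|p-q\|_1$ over the whole cube, and $\tau\|p-q\|_1=\tau R$. Comparing $p$ with $q$ gives
$$w'^\top p-\tau R\ge w'^\top q. \tag{6}$$
The maximization is separable, so $p_j\in\{0,1\}$ whenever $|w'_j|>\tau$.

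Let $u_0$ have entries $w'_j/\tau$ where $0<|w'_j|\le\tau$, and $0$ elsewhere. Let $z:=\Pi Vq+\mu/(2n|\mu|)$, or $z:=\Pi Vq$ if $\mu=0$. Apply Proposition 1 to $p$, and let $x$ be the resulting point.

The choice of $z$ gives $|\Pi V(x-q)|\le1/n$ and $\mu^\top\Pi V(x-q)\ge0$. Also $|u_k^\top(x-q)|\le2R$, so (5) holds. Since $x_j=p_j$ whenever $|w'_j|>\tau$, inequality (6) yields
$$w'^\top x=w'^\top p+\tau u_0^\top(x-p)\ge w'^\top p-\tau R\ge w'^\top q .$$
Adding $\mu^\top\Pi V(x-q)\ge0$ gives $w^\top x\ge w^\top q$. ∎

## 5 The gap closed by $K$ aggregations

We return to the random program. Any face of the cube that contains enough cheap points also contains a cheap fractional point that survives $t$ rounds of cuts. We prove this for all faces at once, since Section 6 will apply it to the leaves of a tree.

**Proposition 2.** *Let $\theta>\delta>0$, and let $\mathcal T$ be the set from Lemma 3 for a sufficiently small $\eta$. W.h.p., for every face $F$ of $[0,1]^n$ with $|F\cap\mathcal T|\ge n^{K+\delta}$, there is a point $p\in\mathcal A_K^t(P\cap F)$ with $\Delta(p)\le(\theta^2+\delta)\gamma$.*

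*Proof.* By $(*)$ and Lemma 2, the conclusions of Lemma 6 and Theorem 1 hold w.h.p. for the vectors $v_j$, $j\in J$. Let $\Phi$ be the face of $F$ consisting of the points supported on $J$.

*Construction of $p$.* Let $\bar x\in\Phi$ be the average of $F\cap\mathcal T$. Subadditivity of entropy gives $H(\bar x)\ge(K+\delta)\ln n$. Moreover, $r^\top\bar x\le\theta^2\gamma$ and $|s(\bar x)|\le\eta\ln n$. Apply Lemma 6, with $\sigma=1/2$, to the coordinates provided by (E1). This gives $p=\bar x+h$ with
$$s(p)=\frac tn\mathbf 1,\qquad\|h\|_\infty\le2\eta/\nu .$$
The constants $L,\alpha,\nu$ do not depend on $\eta$, and $\sum_{j\in J}r_j=O(L^2\gamma)$. For small $\eta$, (E2) and (3) therefore give
$$p\in\Phi,\qquad H(p)\ge(K+3\delta/4)\ln n,\qquad\Delta(p)\le(\theta^2+\delta)\gamma .$$

*Survival of $p$.* Choose $\varepsilon>0$ so small that every $q\in\Phi$ with $\|q-p\|_1\le2t\varepsilon\ln n$ has $H(q)\ge(K+\delta/2)\ln n$. For $0\le i\le t$, put $R_i:=2(t-i)\varepsilon\ln n$ and
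$$E_i:=\{x\in\Phi\mid\|x-p\|_1\le R_i\},\qquad P_i:=\Big\{x\in E_i\ \Big|\ s(x)\ge\frac in\mathbf 1\Big\}.$$
Every $P_i$ contains $p$, and $P_0\subseteq P\cap F$. By monotonicity, it remains to show that $P_{i+1}\subseteq\mathcal A_K(P_i)$ for $i<t$.

Let $\varphi_1,\dots,\varphi_K$ be affine and nonnegative on $P_i$. By linear programming duality,
$$\varphi_k(x)=\lambda_k^\top\Big(s(x)-\frac in\mathbf 1\Big)+\psi_k(x),$$
where $\lambda_k\ge0$ and $\psi_k$ is affine and nonnegative on $E_i$. The convex set $\{x\in\Phi\mid\psi_k(x)<0\}$ misses the $\ell_1$-ball of radius $R_i$ around $p$. Separating the two gives $u_k\in[-1,1]^J$ such that
$$x\in\Phi,\quad u_k^\top(x-p)<R_i\quad\Longrightarrow\quad\psi_k(x)\ge0 . \tag{7}$$

Let $\Pi$ be a $K$-projection whose row space contains $\lambda_1,\dots,\lambda_K$, and let $q\in P_{i+1}$. By Theorem 1, $q$ is a convex combination, with positive weights, of binary points $x$ satisfying (5). These points lie in $\Phi$ because $\Phi$ is a face. Each of them satisfies
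$$\lambda_k^\top\Big(s(x)-\frac in\mathbf 1\Big)\ge\frac{\|\lambda_k\|_1}n-|\lambda_k|\,|\Pi V(x-q)|\ge0$$
and
$$u_k^\top(x-p)\le R_{i+1}+\varepsilon\ln n<R_i .$$
By (7), $\varphi_k(x)\ge0$ for all $k$. Hence $q\in\mathcal A_K(P_i)$. ∎

**Theorem 2.** *Let $z$ be any of the bounds $z(\Lambda^*)$, $z^K$ and $z^{K,t}$. Then, in probability,*
$$\frac{z_{LP}-z}{\gamma}\longrightarrow K^2\qquad\text{and}\qquad\frac{z_{LP}-z}{z_{LP}-z_{IP}}\longrightarrow\Big(\frac Km\Big)^2 .$$

*Proof.* We have $z^{K,t}\le z^K\le z(\Lambda^*)$. For every $0<\theta<K$, Lemma 4 gives $z_{LP}-z(\Lambda^*)\ge\theta^2\gamma$ w.h.p. Conversely, Proposition 2 with $\theta=K+2\delta$ and $F=[0,1]^n$ gives w.h.p.
$$z_{LP}-z^{K,t}\le\big((K+2\delta)^2+\delta\big)\gamma .$$
Since $\delta>0$ is arbitrary, the first limit follows. The second follows from the first because $z^m=z_{IP}$. ∎

**Remark 1.** The matrix $\Lambda^*$ has the disjoint supports proposed in [13]. As observed in [17], overlapping supports and the choice of groups can matter on individual instances. Theorem 2 shows that in the random model neither affects the leading term.

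**Corollary 1.** *W.h.p., any fixed number of rounds of Chvátal–Gomory cuts closes at most the fraction $1/m^2+o(1)$ of the gap. For $m\ge2$, any fixed number of rounds of split cuts closes at most $4/m^2+o(1)$.*

*Proof.* A Chvátal–Gomory cut for $P'$ comes from one valid inequality, so it is valid for $\mathcal A_1(P')$. Now let $w^\top x\le w_0$ be a split cut for $P'$, and let $\varepsilon>0$. On each side of the split, the points with $w^\top x\ge w_0+\varepsilon$ form a closed convex set disjoint from $P'$. One inequality valid for $P'$ cuts off that whole set. Letting $\varepsilon\to0$ shows that the cut is valid for $\mathcal A_2(P')$. Monotonicity and Theorem 2 complete the proof. ∎

## 6 Aggregations in the tree search

We consider trees that branch by fixing a variable to $0$ or $1$, so every node is a face $F$ of the cube. The bound at $F$ is the $K$-surrogate dual of (1) restricted to $F$, with multipliers chosen anew at each node. A tree *closes the fraction* $\phi$ if every leaf has bound at most $z_{LP}-\phi\,(z_{LP}-z_{IP})$. For $\phi=1$, it proves optimality.

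**Theorem 3.** *Fix a real number $\theta$ with $K\le\theta\le m$. Let $T$ be the least number of leaves of a tree that closes the fraction $(\theta/m)^2$. Then*
$$\frac{\ln T}{\ln n}\longrightarrow\theta-K$$
*in probability. In particular, the smallest proof of optimality has $n^{m-K+o(1)}$ leaves. The same holds if the bound at $F$ is computed over $\mathcal A_K^t(P\cap F)$.*

*Proof.* Put $G:=(\theta/m)^2(z_{LP}-z_{IP})$. By Theorem 2, $G/\gamma\to\theta^2$. Because $F$ is a face, the closure bound at $F$ is at least as strong as the $K$-surrogate bound at $F$. We prove the lower bound for the former and the upper bound for the latter. Fix $0<\delta<1/2$.

*Lower bound.* Apply Lemma 3 and Proposition 2 with $\theta-\delta$ in place of $\theta$. Then $|\mathcal T|\ge n^{\theta-2\delta}$. Since $\theta\ge1$, we have $(\theta-\delta)^2+\delta<\theta^2$. So a leaf containing $n^{K+\delta}$ points of $\mathcal T$ would keep a point of loss less than $G$ in its relaxation, which is not allowed. The leaves cover $\mathcal T$, and hence $T\ge n^{\theta-K-3\delta}$.

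*Upper bound.* For $K=m$ the root suffices, so let $K<m$. Branch on the variables in order of increasing $r_j$. Stop at a node as soon as its LP bound or its surrogate bound for $\Lambda^*$ is at most $z_{LP}-G$. The $K$-surrogate dual at the node is at least as strong as both. The procedure stops at the latest when all variables are fixed.

Suppose that a node $F$ is branched on variable $j$. Then $F$ contains a binary point $x$ with $\Lambda^*s(x)\ge0$ and a point $x'\in P$, both of loss less than $G$. In particular, $x\in Z(\theta+\delta)$.

By (3), both $r^\top x$ and $r^\top x'$ are less than $G$. The two points agree on the fixed variables, and every free variable has reduced cost at least $r_j$. Therefore $r_j\|x-x'\|_1\le2G$. Moreover, $s(x')\ge0$ and $y^\top s(x')<G$ imply $|s(x')|=O(\gamma)$. As $r_j$ is bounded,
$$r_j|s(x)|\le r_j|s(x')|+\kappa r_j\|x-x'\|_1=O(\gamma).$$
Since also $r_j/n=O(\gamma)$, we obtain $r_j\le C\gamma/\bar s(x)$.

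By Lemma 3(c), a given $x$ is compatible with only $O(\ln^2n)/\bar s(x)$ indices $j$. The pair $(x,j)$ determines $F$. By Lemma 4, the number of inner nodes is therefore at most
$$O(\ln^2n)\sum_{x\in Z(\theta+\delta)}\frac1{\bar s(x)}\le n^{\theta-K+3\delta}.$$
Letting $\delta\to0$ proves the theorem. ∎

**Remark 2.** The tree in the upper bound uses only the node LPs and the matrix $\Lambda^*$ from the root. In this model, reusing root aggregations throughout the tree, as proposed in [17, Section 7], is enough to attain the optimal exponent.

## 7 Conclusion

On random binary programs with $m$ binding constraints, $K$ aggregations close the fraction $(K/m)^2$ of the integrality gap and leave a tree of $n^{m-K+o(1)}$ leaves. Optimizing the multipliers, or adding all $K$-row cuts for a fixed number of rounds, changes neither the fraction nor the exponent. The decay in $m$ agrees qualitatively with the experiments in [17], while the increasing returns in $K$ do not. Our results are asymptotic and concern linear constraints with continuous random data, so they are not predictions for MINLPLib.

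Two questions remain open. First, how many rounds of $K$-row cuts are needed to exceed the fraction $(K/m)^2$ by a constant? Theorem 2 shows only that this number tends to infinity. Second, what replaces the quadratic law when the variables are continuous and the constraints are nonconvex?
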